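# A short proof of the approximation scheme for strip packing of rectangles with bounded dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandez de la Vega and Zissimopoulos proved that rectangles whose widths and heights lie between fixed positive bounds can be packed into a strip of width 1, in linear time for each fixed $\varepsilon>0$, with height at most $1+\varepsilon$ times the optimum plus an absolute constant. We give a short proof, in which this constant is 0. The rectangles are stacked into a bounded number of towers, and the towers are put on shelves by exhaustive search. The analysis consists in drawing random horizontal lines across an optimal packing. It uses no linear or integer programming.

*Keywords:* Strip packing; Approximation algorithms; Probabilistic method

## 1. Introduction

Let $L$ be a list of $n$ rectangles, called pieces, each of width at most 1. A packing of $L$ places the pieces, without rotation and with disjoint interiors, in the strip $[0,1]\times[0,\infty)$. The strip-packing problem asks for a packing of least height. We denote this height by $\mathrm{OPT}(L)$. In time bounds, an arithmetic operation or a comparison counts as one step.

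Baker et al. [1] gave a polynomial time algorithm with asymptotic performance ratio $5/4$. Fernandez de la Vega and Zissimopoulos [7] obtained height $(1+\varepsilon)\mathrm{OPT}(L)+\beta$ in linear time, with $\beta$ an absolute constant, for pieces whose dimensions are bounded above and below. Our aim is a simpler proof of their theorem, which we state with $\beta=0$.

**Theorem.** *Fix $\varepsilon>0$, $h>0$ and $0<\delta\le\min\{1,h\}$. There is a deterministic algorithm which, given a list $L$ of $n$ rectangles with widths in $[\delta,1]$ and heights in $[\delta,h]$, finds a packing of $L$ of height at most*
$$(1+\varepsilon)\,\mathrm{OPT}(L).$$
*It runs in time at most $C_1n+C_2$, with $C_1$ and $C_2$ depending only on $\varepsilon$, $h$ and $\delta$.*

The proof in [7] rounds the heights and applies the grouping of Fernandez de la Vega and Lueker [6] within each height class. It then passes to two-dimensional bin packing, lists the feasible bin types, and solves an integer program by Lenstra's algorithm [12].

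The simplest earlier route that we know is to restrict the scheme of Kenyon and Rémila [11], which needs no lower bounds on the dimensions, to wide pieces. One must still round the widths, compare the fractional optima before and after rounding, find a basic solution of a linear program over configurations, and convert that solution into a packing. Han et al. [8] stack the pieces by decreasing width into columns of equal height and hand the columns to a bin-packing algorithm. Their reduction is short, but its analysis invokes the bound from [11] relating the true and fractional optima, and it needs a bin-packing scheme as a subroutine. Jansen and Rau [10] reach height $(1+\varepsilon)\mathrm{OPT}(L)+h$ in linear time without lower bounds on the dimensions, by a much more involved method.

Our algorithm is essentially that of [8], with columns so tall that their number is constant and no bin-packing scheme is needed. Cutting a sorted pile at equally spaced levels, and reading a horizontal line as a one-dimensional bin, are ideas from [11]; the first descends from [6]. Matching items to larger slots by counting, with a few extra bins for the deficit, is done as in Eisenbrand et al. [5, Theorem 4]. Random rounding of a fractional cover is used to produce such slots in [4, Lemma 10].

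What we add, and have not found elsewhere, is the argument of Proposition 2.4, which obtains slots for all the columns by sampling lines from an optimal packing. This one step replaces the fractional problem, the configurations, the linear program and the conversion of its solution.

## 2. Proof of the theorem

The idea is that a bounded number of random horizontal lines meet nearly the right number of pieces above each width threshold, and that each line can serve as the plan of a shelf. We quote only two textbook facts, neither of which concerns packing.

**Proposition 2.1** (Blum et al. [2]). *The median of $n$ elements of a totally ordered set can be found in time $O(n)$.*

**Proposition 2.2** (Hoeffding [9]). *If $X$ is a sum of $N$ independent random variables with values in $[0,c]$, then for every $s>0$,*
$$\Pr(X\le \mathbb{E}X-s)\le \exp\left(-\frac{2s^2}{Nc^2}\right).$$

Let $L$ be as in the theorem. Write $\mathrm{OPT}$ for $\mathrm{OPT}(L)$ and $T$ for the sum of the heights of the pieces. The pieces have total area at least $\delta T$, and they can be packed one above another. Hence
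$$\delta T\le \mathrm{OPT}\le T. \tag{1}$$
We say that a piece *meets level* $y$ if its lower side is at or below $y$ and its upper side is strictly above $y$.

Section 2.1 builds the towers, and Section 2.2 shows that they fit on few shelves. Section 2.3 deals with short lists, and Section 2.4 chooses the constants.

### 2.1. Reduction to a bounded number of towers

Let $m$ be a positive integer, put $u=T/m$, and assume that $u\ge h$. Imagine all the pieces in a single pile of height $T$, ordered by width with the widest at the bottom. Ties are broken by position in $L$.

For $0\le j<m$, let $p_j$ be the piece of the pile that meets level $ju$, and let $w_j$ be its width. These pieces are distinct because $u\ge h$. Cut the pile along the lower side of each $p_j$. We call the part whose lowest piece is $p_j$ *tower* $j$. Its width is $w_j$.

**Proposition 2.3.** *The towers have the following properties:*

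(i) *each tower has height at most $u+h$;*

(ii) *the pieces of $L$ of width at least $w_j$ have total height at least $ju$;*

(iii) *the partition of $L$ into towers can be computed in time $O(mn)$.*

**Proof.** Tower $j$ begins above level $ju-h$ and ends at or below level $(j+1)u$, which gives (i). The piece $p_j$ and those below it have width at least $w_j$ and reach level $ju$, which gives (ii).

For (iii) we avoid sorting by the usual halving method. To find the piece meeting level $t$, split the pieces at their median in the pile order, and compute the total height $a$ of the lower half. If $t<a$, continue with the lower half and level $t$. Otherwise continue with the upper half and level $t-a$. Stop when one piece remains. By Proposition 2.1 this takes time $O(n+n/2+n/4+\cdots)=O(n)$. Find each $p_j$ in this way, and then compare every piece with $p_0,\dots,p_{m-1}$. □

### 2.2. Packing the towers with the help of random lines

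A *shelf* is a set of towers whose widths add up to at most 1.

**Proposition 2.4.** *Let $s$ be a positive integer such that*
$$m\exp(-2\delta^2s^2/m)<1. \tag{2}$$
*Then the towers can be partitioned into at most $\mathrm{OPT}/u+s+1$ shelves.*

**Proof.** Take an optimal packing of $L$ and put $N=\lceil \mathrm{OPT}/u\rceil$. By (1), $N\le m$. For $i=1,\dots,N$, independently, draw a horizontal line at a uniformly random level in $[(i-1)u,iu)$. Whenever a piece meets the level of a line, call the segment in which they intersect a *slot*. The slots on one line have total length at most 1, so there are at most $1/\delta$ of them.

Let $X_j$ be the number of slots of length at least $w_j$. A piece of height $t$ yields $t/u$ slots on average, so $\mathbb{E}X_j\ge j$ by Proposition 2.3(ii). The $N$ lines make independent contributions to $X_j$, each in $[0,1/\delta]$. Proposition 2.2 and (2) therefore give
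$$\Pr(X_j\le j-s)\le\exp(-2\delta^2s^2/N)<1/m .$$
By the union bound, we can fix the lines so that $X_j\ge j-s+1$ for all $0\le j<m$.

Number the slots $0,1,2,\dots$ from longest to shortest. For $s\le j<m$, slot $j-s$ exists and has length at least $w_j$; assign tower $j$ to it. Distinct towers receive distinct slots, so the towers assigned to any one line form a shelf. Give each tower $j<s$ a shelf of its own. This uses at most $N+s\le\mathrm{OPT}/u+s+1$ shelves. □

### 2.3. A constant time algorithm for lists of bounded length

Short lists are handled by the classical restriction to normal patterns (see [3]).

**Proposition 2.5.** *An optimal packing of $n$ pieces can be found in time bounded by a function of $n$ alone.*

**Proof.** Given any packing, treat the pieces in increasing order of the abscissae of their left sides. Slide each to the left until it is stopped by the side of the strip or by another piece, necessarily one already treated. By induction, the new abscissa of each left side is the total width of some set of pieces treated earlier. Now do the same downwards, which leaves the abscissae unchanged.

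The height of the packing has not increased, and each lower left corner now has the form (a subset sum of the widths, a subset sum of the heights). There are at most $4^n$ such points. It suffices to try all assignments of these points to the pieces and keep the lowest valid packing. □

### 2.4. End of the proof

We may assume $\varepsilon\le1$. Put $m=r^3$ and $s=r^2$, where the positive integer $r=r(\varepsilon,\delta)$ is so large that
$$r^3e^{-2\delta^2r}<1\qquad\text{and}\qquad \frac{s+1}{m}\le\frac{\varepsilon\delta}{3}. \tag{3}$$
The first of these inequalities is (2).

If $n<3hm/(\varepsilon\delta)$, pack $L$ optimally in constant time by Proposition 2.5.

Otherwise $u=T/m\ge\delta n/m\ge 3h/\varepsilon\ge h$. Compute the $m$ towers, and partition them into as few shelves as possible by trying all $m^m$ assignments. Give each shelf a horizontal band of height $u+h$ and stand its towers side by side in that band. The pieces of a tower may be stacked in any order, so one pass through $L$ gives all their positions. The total time is $O(mn)$ plus a constant.

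By Proposition 2.4, (3) and (1), the height used is at most
$$(u+h)\left(\frac{\mathrm{OPT}}{u}+s+1\right)=\left(1+\frac hu\right)\left(\mathrm{OPT}+\frac{s+1}{m}\,T\right)\le\left(1+\frac\varepsilon3\right)^2\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
The theorem follows. □

## 3. Summary and conclusions

For pieces with widths in $[\delta,1]$ and heights in $[\delta,h]$, one grouping step and an exhaustive search of constant size give a packing within $1+\varepsilon$ of the optimum in linear time. Randomness enters only in the analysis. We close with three remarks.

– Chebyshev's inequality can replace Hoeffding's. Take $m=r^4$ and $s=2r^3$, with $r>\delta^{-2}$ large enough for the second inequality in (3). Since $\operatorname{Var}X_j\le m/\delta^2$, we have $\Pr(X_j\le j-r^3)\le(\delta r)^{-2}<1/r$. Some choice of lines thus gives $X_j>j-r^3$ for the $r$ multiples $j$ of $r^3$ in $[0,m)$. As $X_j$ is non-decreasing in $j$, it follows that $X_j>j-s$ for every $j$.

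– The lower bound on the heights serves only to bound $n$ when $T<3hm/\varepsilon$. Without it, such lists can be packed in a single pile. For widths in $[\delta,1]$ and heights in $(0,h]$, we then get height at most $(1+\varepsilon)\mathrm{OPT}(L)+3hm/\varepsilon$ in linear time.

– The lower bound on the widths is used in (1) and in bounding the number of slots on a line. Our constant $C_2$ is also not polynomial in $1/\varepsilon$. The argument therefore does not replace [11] when narrow pieces or a fully polynomial time bound are required.
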